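# Two Ordinary Masks Suffice: A Short Proof of the 2-Approximation for Transposable N:M Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Transposable $N:M$ masks let sparse hardware accelerate both the forward and the backward pass of a neural network. Hubara et al. compute such masks greedily and prove that the pruned weight is within a tight factor of 2 of the optimum. We give a short proof that uses no induction on ranks and no charging scheme. The greedy algorithm prunes the union of two sets, one optimal for the row constraints alone and one optimal for the column constraints alone. Neither set outweighs the optimum, and the two share an entry, which makes the bound strict for nonzero weights. One example shows that the factor is tight for every $1\le N<M$, and that strictness can fail when zero weights are allowed.

## 1 Introduction

Pruning lowers the cost of a neural network most effectively when the zeros follow a pattern that the hardware supports. In $N:M$ sparsity, each group of $M$ consecutive weights contains at least $N$ zeros. The best such mask by magnitude is easy to find: remove the $N$ lightest weights of each group. Training, however, multiplies by both $W$ and $W^T$. Hubara et al. [1] therefore introduced *transposable* masks, which satisfy the constraint along the rows and the columns of each $M\times M$ block.

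The main theorem of [1], stated there as the Lemma of Section 4, concerns a greedy algorithm for these masks. It says that, for $N=M/2$, the pruned weight $W(P)$ and the optimal pruned weight $W^*$ satisfy $W(P)<2W^*$, and that the factor 2 is tight. We revisit it through three questions:

1. **Why is the factor 2?** The algorithm superimposes two ordinary $N:M$ masks, and each of them solves a relaxation of the transposable problem (Section 3 and Appendix A.1).
2. **Is the factor tight for the patterns used in practice?** It is tight for each fixed pattern, including 2:4 and 4:8 (Appendix A.1).
3. **When is the inequality strict?** It is strict whenever the block has no zero entry. Some such hypothesis is necessary (Appendix A.2).

## 2 Related work

**Transposable masks.** The proof in [1] builds a truncated list of chosen edges at every node of a bipartite graph and shows that these lists cover the output. It compares each list with an optimal one by induction on rank, and then charges every optimal edge at most twice. The argument ends with $W(P)\le 2W^*$. The accompanying example has $N=1$ and ratio $(2M-1)/M$, so it approaches 2 only as the block grows. Later methods use exhaustive search for 2:4 [2] or optimal transport with rounding [3]. Zhang et al. [4] obtain a separate backward mask by pruning the columns of an already row-pruned matrix.

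**Nearest-neighbor edge covers.** The pruned entries of a transposable mask form a $b$-edge cover of $K_{M,M}$ with $b\equiv N$. The closest earlier analysis, and the simplest one we know, is that of the nearest-neighbor rule, in which every vertex selects its lightest edges. See Ferdous, Pothen and Khan [5] and the survey [6]. There the factor 2 arises because an optimal edge pays for one selected edge at each of its endpoints.

It is also known that a sorted scan with a degree test generates the nearest-neighbor graph. Frieze, Krivelevich and Michaeli [7, Section 3] use this fact for random graphs, and the first step of our proof is the same observation. For $b\equiv1$, Castro et al. [8] bound a greedy scan by the nearest-neighbor cover and study a variant that treats the two sides of a bipartite graph in turn. They also give a tight example on four vertices, which is essentially the case $N=1$, $M=2$ of ours.

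**What is simplified.** Our proof removes the truncated lists, the induction and the charging of [1]. Compared with a proof assembled from [5–7], it removes the assignment of selected edges to optimal edges and the count of how often each is charged. Splitting the selection into rows and columns leaves two comparisons of total weight. This second saving is smaller, since both arguments rest on the fact that the lightest entries are the cheapest way to meet a single constraint. The split also gives the strict inequality in the same line. The proof uses none of the cited results.

## 3 Computing transposable masks from ordinary masks

**Problem formulation.** Fix integers $1\le N<M$ and a real $M\times M$ block $W$. An *entry* is a position $(i,j)$, and its *weight* is $|W_{i,j}|$. For a set $A$ of entries, let $W(A)$ be its total weight. A *line* is a row or a column.

A set of pruned entries is *feasible* if it has at least $N$ entries in every line, and *exact* if it has exactly $N$. Let $W^*$ be the least weight of a feasible set. All statements and proofs below also hold if $W^*$ is the least weight of an exact set, as in the min-cost flow formulation of [1].

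**2-Approximation algorithm.** Call a line *open* while it has fewer than $N$ entries in $P$.

> **Algorithm 1** (Hubara et al. [1], written for general $N$).
>
> 1. Set $P=\emptyset$. Order the entries as $e_1,\dots,e_{M^2}$ by nondecreasing weight, breaking ties arbitrarily.
> 2. For $t=1,\dots,M^2$, add $e_t$ to $P$ if its row or its column is open.

This is the test "degree $\le M/2$" of [1], with the candidate edge counted in the degree. Appendix A.2 explains why it must be read this way.

The following lemma gives the guarantee of [1] for all patterns. Its proof, including the tight example, is in Appendix A.1.

**Lemma.** *Algorithm 1 returns a feasible set $P$ with*

$$W(P)\;\le\;2W^*-\min_{i,j}|W_{i,j}|.$$

*Hence $W(P)\le 2W^*$ for every block, and $W(P)<2W^*$ for every block without zero entries. For each $1\le N<M$, the factor 2 cannot be lowered, even for blocks without zero entries.*

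## 4 Conclusions

The greedy transposable mask is the entrywise product of an optimal row mask and an optimal column mask. Its feasibility, the factor 2 and the strict inequality all follow directly from this description. The worst case already occurs at 2:4 and 4:8, so a better constant for these patterns requires a different algorithm.

## A Supplementary Material

### A.1 Proof of Lemma

*Proof of the bound.* Let $R$ consist of the first $N$ entries of each row in the scan order, and let $C$ consist of the first $N$ entries of each column.

When one of the first $N$ entries of a line is reached, fewer than $N$ entries of that line have been scanned, so the line is open and the entry is pruned. After these $N$ entries, the line is no longer open. Thus $P=R\cup C$, which is feasible.

An optimal set has at least $N$ entries in each row, while $R$ has just the $N$ lightest. Weights are nonnegative, so $W(R)\le W^*$. Likewise $W(C)\le W^*$. Since the lightest entry $e_1$ lies in both $R$ and $C$,

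$$W(P)=W(R)+W(C)-W(R\cap C)\;\le\;2W^*-\min_{i,j}|W_{i,j}|. \tag{A.1}$$

∎

*Proof of tightness.* Take the exact set $Q=\{(i,j):(j-i)\bmod M\in\{0,\dots,N-1\}\}$, and let $0<\varepsilon<1$. Give weight $1+\varepsilon$ to $(1,1)$, weight $\varepsilon$ to the rest of $Q$, and weight $1$ to every entry outside $Q$. For 2:4 the block is

$$\begin{pmatrix}1+\varepsilon&\varepsilon&1&1\\ 1&\varepsilon&\varepsilon&1\\ 1&1&\varepsilon&\varepsilon\\ \varepsilon&1&1&\varepsilon\end{pmatrix}.$$

The entry $(1,1)$ is scanned last and $N<M$, so it is not in $R\cup C=P$. Row 1 has only $N-1$ other entries of $Q$, so feasibility forces $P$ to contain an entry of weight 1 in that row. The same holds for column 1. These two entries differ, because the two lines meet only at $(1,1)$. Therefore

$$W(P)\ge2,\qquad W^*\le W(Q)=1+NM\varepsilon. \tag{A.2}$$

Letting $\varepsilon\to0$ rules out every factor below 2, however ties are broken. ∎

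### A.2 Remarks on the original statement

These remarks are not needed for the proof. They explain the two places where our wording differs from that of [1].

**Zero weights.** The inequality $W(P)<2W^*$ appears in [1] with no hypothesis on the weights. In that form it fails for the zero block.

It can also fail when $W^*>0$. In the example above, set $\varepsilon=0$ and break ties so that $(1,1)$ is still scanned last. Then (A.2) still holds, and together with (A.1) it gives $W(P)=2$ and $W^*=1$.

For an arbitrary block, the identity in (A.1) shows that $W(P)=2W^*$ exactly when $W(R)=W(C)=W^*$ and $W(R\cap C)=0$. In all other cases the inequality is strict.

**The degree test.** Suppose the test "degree $\le M/2$" were evaluated without counting the candidate edge. For $M=2$ it would accept all four entries. With diagonal weights $1$ and off-diagonal weights $L\ge1$, the ratio $W(P)/W^*$ would be $1+L$, so no constant guarantee could hold. The reading in Algorithm 1 agrees with the worked example of [1], which stops as soon as every line has met its quota.
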